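\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}[definition]{Notation}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\nm}{\mathrel{\mid\!\sim}}
\newcommand{\nnm}{\mathrel{\mid\!\not\sim}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ab}{\mathrm{Ab}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Ren}{\textup{(Ren)}}
\newcommand{\Sym}{\textup{(Sym)}}
\newcommand{\NI}{\textup{(NI)}}
\newcommand{\Rec}{\textup{(Rec)}}
\newcommand{\Ini}{\textup{(Ini)}}

\title{Three Postulates Characterize Minimally Inconsistent LP among Preferential Consequence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

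\begin{document}
\maketitle

\section*{Abstract}
{\small
Many consequence relations are both paraconsistent and non-monotonic, and the known representation theorems describe large families of them. We show that three general postulates leave exactly one. We work with infinitely many propositional atoms and arbitrary sets of premises, over the three-valued logic $J_3$ or the four-valued logic $\mathcal{FOUR}$, the latter in the classical language. Suppose a preferential relation is invariant under injective renaming of atoms by literals, is unaffected by satisfiable premises about other atoms, and is classical on classically consistent premises. Then it is the relation which minimizes the set of non-classical atoms by inclusion, that is, Priest's minimally inconsistent LP. Neither smoothness nor definability preservation is assumed. The same postulates single out one preferential-discriminative relation.

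We then consider any $m$-valued logic with conjunction, disjunction and truth constants in which each truth value is expressible. Among the non-trivial relations that are defined by a preference on valuations and satisfy renaming and non-interference, the maximal ones are exactly $m!\,(m-1)!$ prioritized circumscriptions, and every other one is included in one of these. This extends to preferences on labelled states when $m=2$. It fails for them when $m=5$ and the language is countable.
\par}

\section{Introduction}

Classical consequence accepts every formula as soon as the premises contradict each other. Many-valued logics such as $J_3$ \cite{DC70} and $\mathcal{FOUR}$ \cite{Bel77} avoid this, but they lose inferences like the Disjunctive Syllogism even when nothing is wrong with the premises. The usual remedy is to keep only some preferred models. Priest's minimally inconsistent LP \cite{Pri91} keeps those whose set of contradictory atoms is minimal for inclusion. The same idea underlies the minimal abnormality strategy of Batens \cite{Bat07} and the four-valued relations of Arieli and Avron \cite{AA98}. There are many alternatives. For instance, one can count the contradictions \cite{KM02,SM}, or use the more cautious reliability strategy \cite{Bat07}.

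Ben-Naim \cite{BN05} studied preferential relations over many-valued logics in general. He defined them by coherent choice functions, added a discriminative version which discards contradictory conclusions, and characterized several families of both kinds. Such results tell us which relations belong to a family. They do not tell us which member to use. Caminada and Ben-Naim \cite{CB07} raised a complementary question: which abstract properties should a paraconsistent formalism have? That line of work, continued in \cite{CCD12}, put forward two requirements in particular. Premises about unrelated atoms should not interfere, and the original logic should be recovered wherever it does not collapse.

Our main result is that these two requirements, together with indifference to the names and signs of the atoms, are met by exactly one preferential relation: minimally inconsistent LP. This holds for infinitely many atoms and arbitrary sets of premises, in both many-valued structures of \cite{BN05} and in $J_3$ with its consistency connective. Exactly one preferential-discriminative relation meets them too. In the two structures of \cite{BN05} we get more. If the recovery of classical logic is weakened to a condition on the empty set of premises, then minimally inconsistent LP is the strongest of the remaining relations.

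None of the postulates mentions set inclusion. On finite sets of premises they do not force it either, since counting satisfies them all. The reason for uniqueness lies in infinite sets of premises. Renaming and non-interference allow any rejection of a model to be copied into every context. We construct a satisfiable set of premises in whose models so many copies fit that any rejection going beyond inclusion would leave none of the required models standing.

The construction is not tied to paraconsistency. Consider a finite-valued logic in which every truth value is expressible, and a non-trivial relation defined by a preference on valuations. We show that if the relation satisfies renaming and non-interference, then it is included in one of finitely many prioritized circumscriptions \cite{McC80,Lif85}. For two truth values this remains true of all preferential relations, which gives a characterization of minimal entailment. For five values and countably many atoms it does not.

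Representation theorems for preferential families can be found in \cite{KLM90,Sch00,Sch04,BN05}. We are not aware of an earlier one that isolates minimally inconsistent LP. That this relation has the good properties is the easy direction, and its recapture of classical logic goes back to \cite{Pri91}. Our postulates have relatives in belief change \cite{Par99,MS14}. The closest results in spirit are the characterization of maximum entropy by Paris and Vencovsk\'a \cite{PV90}, which also uses renaming and irrelevance, and that of priority operators by Andr\'eka, Ryan and Schobbens \cite{ARS02}. The latter concerns operators that combine given preferences, whereas here the component preferences have to be found. Finally, it is known in infinite combinatorics that optimizing by counting may fail to have a solution \cite{Aha22,HS25}. Lemma~\ref{test} can be seen as a form of that phenomenon which treats all trade-offs at once.

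Section~\ref{back} presents the structures, the relations and the postulates. Section~\ref{contrib} contains the results and their proofs, and Section~\ref{concl} concludes.

\section{Background}\label{back}

\subsection{Semantic structures}

\subsubsection{Definitions and properties}

Throughout, $\A$ is an infinite set of atoms and $\kappa$ is its cardinality. We work in ZFC.

\begin{definition}
A \emph{finite-valued structure} consists of a finite partially ordered set $(K,\le)$ of $m\ge2$ truth values, some of them designated, and a propositional language over $\A$ whose connectives have truth tables on $K$. The set of valuations is $\V=K^{\A}$, ordered pointwise. We write $v\models\alpha$ iff $v$ gives $\alpha$ a designated value, and $M_\Gamma$ for the set of models of $\Gamma$. We require:
\begin{description}
\item[$(B1)$] the language contains $\true,\false,\vee,\wedge$, with $M_{\true}=\V$, $M_{\false}=\emptyset$, $M_{\alpha\vee\beta}=M_\alpha\cup M_\beta$ and $M_{\alpha\wedge\beta}=M_\alpha\cap M_\beta$;
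\item[$(B2)$] every $M_\alpha$ is an up-set;
\item[$(B3)$] for all $p\in\A$ and $k\in K$, some formula $[p\ge k]$, with no atom other than $p$, has as its models the $v$ such that $v(p)\ge k$.
\end{description}
The structure is \emph{discrete} iff $\le$ is equality. We denote by $\mathbf D$ the set of all $M_\Gamma$, where $\Gamma$ is any set of formulas.
\end{definition}

For $B\subseteq\A$, we give $K^B$ the product of the discrete topologies, which is compact. The word ``closed'' always refers to this topology. Each $M_\alpha$ is closed and open. A formula is \emph{over} $B$ iff its atoms belong to $B$. The next lemma is standard.

\begin{lemma}\label{basic}
Let $B\subseteq\A$.
\begin{description}
\item[$(0)$] Let $V\subseteq\V$ be a closed up-set, membership in which depends only on the values on $B$. Then $V=M_\Gamma$ for some $\Gamma$ over $B$. In particular, $\mathbf D$ is the set of closed up-sets.
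\item[$(1)$] Let $V\subseteq K^B$ be closed and $U\subseteq K$. Then every member of $\{v^{-1}(U):v\in V\}$ is included in a maximal member.
\end{description}
\end{lemma}

\begin{proof}
\emph{Proof of $(0)$.} Let $x\notin V$. For each $y\in V$ there is $p\in B$ with $y(p)\not\le x(p)$, so that $[p\ge y(p)]$ holds in $y$ and fails in $x$. By compactness, a finite disjunction of such formulas holds throughout $V$ and fails in $x$. The empty disjunction is $\false$.

\emph{Proof of $(1)$.} Given a non-empty chain of members $S_i$, the sets $\{v\in V:S_i\subseteq v^{-1}(U)\}$ are nested, closed and non-empty. A point of their intersection provides an upper bound. Apply Zorn's lemma.
\end{proof}

\subsubsection{The structures defined by $J_3$ and $\mathcal{FOUR}$}

Let $\mathbf f=\{0\}$, $\mathbf t=\{1\}$, $\top=\{0,1\}$ and $\bot=\emptyset$. A value is designated iff it contains $1$. Negation exchanges $\mathbf t$ and $\mathbf f$ and fixes $\top$ and $\bot$. The connectives $\wedge$ and $\vee$ are meet and join in the lattice with least element $\mathbf f$, greatest element $\mathbf t$, and $\top,\bot$ incomparable. The constants $\true$ and $\false$ denote $\mathbf t$ and $\mathbf f$.

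\begin{definition}
The three \emph{paraconsistent structures} are the following.
\begin{itemize}
\item $\St_4$ has the four values and the connectives $\true,\false,\neg,\vee,\wedge$. Its order $\le$ is set inclusion.
\item $\St_3$ is the restriction of $\St_4$ to $\{\mathbf f,\mathbf t,\top\}$.
\item $\St_3^\circ$ adds to $\St_3$ the connective $\circ$, with $\circ\mathbf t=\circ\mathbf f=\mathbf t$ and $\circ\top=\mathbf f$. Its order $\le$ is equality.
\end{itemize}
The values $\mathbf t$ and $\mathbf f$ are \emph{classical}. We denote by $\Ab(v)$ the set of atoms to which $v$ gives a non-classical value, and we call $v$ \emph{classical} iff $\Ab(v)=\emptyset$. We abbreviate $p\wedge\neg p$ by $!p$.
\end{definition}

$\St_3$ and $\St_4$ are the $J_3$ and $\mathcal{FOUR}$ structures of \cite{BN05}, and $\St_3$ is also Priest's LP with constants. In them, $(B3)$ is witnessed by $p$, $\neg p$, $!p$ and $\true$. In $\St_3^\circ$ it is witnessed by $p\wedge\circ p$, $\neg p\wedge\circ p$ and $!p$. Further discrete structures are given by classical logic, by the finite-valued {\L}ukasiewicz logics with constants, and by $\St_4$ enriched with the implication $\supset$ of \cite{AA98}.

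\subsection{Preferential(-discriminative) consequence relations}

The following notions are those of \cite{BN05}.

\begin{definition}
A \emph{choice function} is a function $\mu:\mathbf D\to\mathcal P(\V)$ such that $\mu(V)\subseteq V$. It is \emph{coherent} iff $V\subseteq W$ implies $\mu(W)\cap V\subseteq\mu(V)$. It is \emph{locally monotonic} (LM) iff $\mu(W)\subseteq V\subseteq W$ implies $\mu(V)\subseteq\mu(W)$.

A relation $\nm$ between sets of formulas and formulas is \emph{preferential} iff, for some coherent $\mu$,
\[
\Gamma\nm\alpha\quad\text{iff}\quad\mu(M_\Gamma)\subseteq M_\alpha .
\]
Suppose the language contains $\neg$. Then $\nm$ is \emph{preferential-discriminative} iff, for some coherent $\mu$,
\[
\Gamma\nm\alpha\quad\text{iff}\quad\mu(M_\Gamma)\subseteq M_\alpha\text{ and }\mu(M_\Gamma)\not\subseteq M_{\neg\alpha}.
\]
Let $\mathbf C$ consist of the sets of valuations included in no $M_\alpha\cap M_{\neg\alpha}$. Then $\mu$ is \emph{coherency preserving} (CP) iff it maps $\mathbf D\cap\mathbf C$ into $\mathbf C$. A relation is LM, or CP, iff it is defined by such a $\mu$.
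\end{definition}

Coherent choice functions are exactly those obtained from a preference on states labelled by valuations \cite{Sch00}. We shall not need this fact, but it explains the next term. Note that $\mu(V)$ is not required to be definable or non-empty.

\begin{definition}
A preferential relation is \emph{state-free} iff it is defined by
\[
\mu(V)=\{x\in V:\text{there is no }y\in V\text{ with }y\prec x\}
\]
for some binary relation $\prec$ on $\V$. Nothing is assumed about $\prec$.
\end{definition}

Such a $\mu$ is always coherent. These are the relations in the style of Shoham \cite{Sho88}.

\subsection{The postulates}

A \emph{renaming} is an injection $\sigma:\A\to\A$. It acts on formulas by replacing each $p$ by $\sigma(p)$. In a paraconsistent structure, a \emph{signed renaming} is a renaming together with a set $N\subseteq\A$. It replaces $p$ by $\neg\sigma(p)$ if $p\in N$, and by $\sigma(p)$ otherwise.

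\begin{definition}
Consider the following conditions, for all $\Gamma,\Delta,\alpha$.
\begin{description}
\item[\Ren] \emph{Renaming.} $\Gamma\nm\alpha$ iff $\sigma\Gamma\nm\sigma\alpha$, for every renaming $\sigma$.
\item[\NI] \emph{Non-interference.} If $M_\Delta\ne\emptyset$ and $\Delta$ shares no atom with $\Gamma\cup\{\alpha\}$, then $\Gamma\cup\Delta\nm\alpha$ iff $\Gamma\nm\alpha$.
\end{description}
We call $\nm$ \emph{admissible} iff it satisfies \Ren, \NI\ and $\emptyset\nnm\false$. In a paraconsistent structure, consider also the following.
\begin{description}
\item[\Sym] \emph{Symmetry.} \Ren\ holds for all signed renamings.
\item[\Rec] \emph{Classical Recapture.} If $\Gamma$ has a classical model, then $\Gamma\nm\alpha$ iff $\alpha$ holds in all classical models of $\Gamma$.
\item[\Ini] \emph{Initial Consistency.} $\emptyset\nm p\vee\neg p$ for every atom $p$, and there is no $\alpha$ such that $\emptyset\nm\alpha$ and $\emptyset\nm\neg\alpha$.
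\end{description}
\end{definition}

The proviso $M_\Delta\neq\emptyset$ is needed because the language contains $\false$. Clearly, \Rec\ implies \Ini. If $\mu$ defines an admissible preferential relation, then $\mu(V)\ne\emptyset$ for every non-empty $V\in\mathbf D$: apply \NI\ with $\Gamma=\emptyset$ and $\alpha=\false$.

Here is a convenient way to verify the postulates.

\begin{lemma}\label{product}
Suppose $\nu$ assigns a non-empty subset $\nu(V)\subseteq V$ to every non-empty closed $V\subseteq K^B$, for every $B\subseteq\A$, and put $\nu(\emptyset)=\emptyset$. Suppose $\nu(V\times W)=\nu(V)\times\nu(W)$ whenever $V$ and $W$ concern disjoint sets of atoms. Define $\Gamma\nm\alpha$ iff $\nu(M_\Gamma)\subseteq M_\alpha$. Then \NI\ holds and $\emptyset\nnm\false$.

If $\nu$ commutes with bijections between sets of atoms, then \Ren\ holds. If it also commutes with negating any set of coordinates, then \Sym\ holds.
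\end{lemma}

\begin{proof}
Let $\Gamma$ and $\alpha$ be over $B$, and let $\Delta$ be satisfiable and over $\A\setminus B$. Write $M_{\Gamma\cup\Delta}=V\times W$ with $V\subseteq K^B$ given by $\Gamma$ and $W$ by $\Delta$. As $\nu(W)\neq\emptyset$, we have $\Gamma\cup\Delta\nm\alpha$ iff $\alpha$ holds throughout $\nu(V)$. This does not depend on $\Delta$, which gives \NI. The same equivalence, for $\sigma\Gamma$, $\sigma\alpha$ and $B=\sigma(\A)$, gives \Ren\ and \Sym. Finally, $\nu(\V)\ne\emptyset$.
\end{proof}

\subsection{Two examples}

\begin{definition}
In a paraconsistent structure, let
\[
\mu_{\min}(V)=\{x\in V:\text{there is no }y\in V\text{ with }\Ab(y)\subsetneq\Ab(x)\}.
\]
We denote by $\nm_{\min}$ the preferential relation, and by $\nm^d_{\min}$ the preferential-discriminative relation, defined by $\mu_{\min}$.
\end{definition}

In $\St_3$, the relation $\nm_{\min}$ is propositional minimally inconsistent LP. It is the same relation in $\St_4$, because replacing $\bot$ by $\mathbf t$ in a model yields a model. In $\St_3^\circ$ it is the extension of that relation to the richer language.

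\begin{definition}
In a discrete structure, a \emph{priority scheme} $\tau$ is an enumeration $k_1,\dots,k_m$ of $K$, together with a listing $U_1,\dots,U_{m-1}$, in any order, of the sets $\{k_1,\dots,k_j\}$ for $1\le j<m$. We write $y\prec_\tau x$ iff, for some $i$,
\[
y^{-1}(U_i)\supsetneq x^{-1}(U_i)\quad\text{and}\quad y^{-1}(U_j)=x^{-1}(U_j)\text{ for all }j<i.
\]
We denote by $\mu_\tau$ and $\nm_\tau$ the choice function and the state-free relation defined by $\prec_\tau$.
\end{definition}

There are $m!\,(m-1)!$ priority schemes. The relation $\nm_\tau$ is a prioritized circumscription \cite{Lif85}. It first minimizes the set of atoms whose value is outside $U_1$, then the set of those whose value is outside $U_2$, and so on. In classical logic there are two schemes. The one that minimizes the set of true atoms defines \emph{minimal entailment}.

\section{Contributions}\label{contrib}

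After building our main tool in Section~\ref{sec-test}, we characterize, in the paraconsistent structures:
\begin{itemize}
\item $\nm_{\min}$ among all preferential relations (Section~\ref{sec-plain});
\item $\nm^d_{\min}$ among all preferential-discriminative relations (Section~\ref{sec-dis}).
\end{itemize}
In the discrete structures, we determine:
\begin{itemize}
\item the maximal admissible state-free relations, for every $m$ (Section~\ref{sec-free});
\item the maximal admissible preferential relations for $m=2$; we also show that the analogous statement fails for $m=5$ (Section~\ref{sec-states}).
\end{itemize}

\subsection{Test sets}\label{sec-test}

\begin{notation}
Let $\sigma$ be a possibly signed renaming and $u,y\in\V$. We denote by $u[y]$ the valuation which agrees with $u$ outside $\sigma(\A)$ and gives $\sigma(p)$ the value $y(p)$, or $\neg y(p)$ if $p\in N$. Thus $u[y]\models\sigma\alpha$ iff $y\models\alpha$.
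\end{notation}

The first lemma says that a valuation chosen in a set $X$ carries information about every set of premises that can be copied into $X$ around it.

\begin{lemma}\label{transfer}
Let $\nm$ be a preferential relation, defined by $\mu$, which satisfies \NI\ and \Ren. Let $\sigma$ be a renaming, or a signed renaming if \Sym\ holds. Suppose $X\in\mathbf D$, $u\in\mu(X)$, $x\in M_\Gamma$,
\[
u[x]=u,\qquad\text{and}\qquad u[y]\in X\text{ for all }y\in M_\Gamma .
\]
Then $x\models\alpha$ whenever $\Gamma\nm\alpha$.
\end{lemma}

\begin{proof}
Let $\Delta=\{[q\ge u(q)]:q\notin\sigma(\A)\}$. Every model of $\sigma\Gamma\cup\Delta$ lies above $u[y]$ for some $y\in M_\Gamma$. As $X$ is an up-set, $u\in M_{\sigma\Gamma\cup\Delta}\subseteq X$. By coherence, $u\in\mu(M_{\sigma\Gamma\cup\Delta})$.

If $\Gamma\nm\alpha$, then $\sigma\Gamma\nm\sigma\alpha$, and so $\sigma\Gamma\cup\Delta\nm\sigma\alpha$ by \NI. Hence $u[x]=u\models\sigma\alpha$, that is, $x\models\alpha$.
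\end{proof}

We have no control over which $u$ is chosen. So we need a closed set with room for copies around every one of its points. We obtain it by charging a cost for each departure from a base valuation. Either a point has few departures and there is free room, or it has many, and undoing one of them pays for new ones.

\begin{lemma}\label{test}
Let $I\subseteq\A$ with $|I|=\kappa$, and let $\emptyset\ne O\subseteq K$. For each $o\in O$, let $d_o:K\to\{0,\dots,m\}$ vanish at $o$ and nowhere else. Then there are $z\in O^I$ and a closed $X\subseteq K^I$ containing $z$ with the following properties. Write
\[
c_v(q)=d_{z(q)}(v(q)),\qquad\Dev(v)=\{q\in I:v(q)\ne z(q)\}.
\]
Let $u\in X$, let $J$ be a set with $|J|\le\kappa$, and let $x\in O^J$. Call \emph{placement} an injection $\rho:J\to I\setminus\Dev(u)$ such that $u(\rho(j))=x(j)$ for all $j$.
\begin{description}
\item[$(0)$] If $c_v(q)\le c_u(q)$ for all $q$, then $v\in X$.
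\item[$(1)$] If $|\Dev(u)|<\kappa$, there is a placement $\rho$ such that $X$ contains every $v$ which agrees with $u$ outside $\rho(J)$.
\item[$(2)$] Given finite sets $G_j\subseteq I$ for $j\in J$, there is a placement $\rho$ such that $X$ contains every $v$ with the following property: whenever $c_v(q)>c_u(q)$, there are $j\in J$ and $r\in G_j$ with $q=\rho(j)$ and $c_v(r)<c_u(r)$.
\end{description}
\end{lemma}

\begin{proof}
Let $\mathcal G_0=\emptyset$, and let $\mathcal G_{n+1}$ be the set of pairs $(P,i)$ with $P$ a finite subset of $\mathcal G_n$ and $i<\kappa$. These sets increase, and their union $\mathcal G$ has cardinality $\kappa$. Call its elements \emph{cells}, and call the members of $P$ the \emph{parents} of $(P,i)$. The parent relation is well-founded and every cell has finitely many ancestors.

Identify $I$ with $\mathcal G\times O\times\mathbb N$. We say that the atom $(g,o,n)$ is in the cell $g$, and we put $z(g,o,n)=o$. For $v\in K^I$, let $c_v(g)\in\mathbb N\cup\{\infty\}$ be the sum of the $c_v(q)$ over the atoms $q$ in $g$. Define by recursion
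\[
s_v(g)=m+m\sum_{h\text{ parent of }g}s_v(h)-c_v(g)\ \in\ \mathbb Z\cup\{-\infty\},
\]
and let
\[
X=\{v\in K^I:s_v(g)\ge0\text{ for every cell }g\}.
\]
Clearly $z\in X$. Unfolding the recursion, $s_v(g)$ is a constant minus a sum of terms $c_v(q)$ with positive coefficients. So, if $s_v(g)<0$, finitely many values of $v$ already ensure this. Hence $X$ is closed.

Let $u\in X$. Every $c_u(g)$ is finite. Therefore, for every $o\in O$, every cell contains an atom $q\notin\Dev(u)$ with $u(q)=o$. So we obtain a placement whenever we specify pairwise distinct cells in which the $\rho(j)$ are to lie.

\emph{Proof of $(1)$.} Let $\mathcal H$ consist of the cells meeting $\Dev(u)$ and their ancestors. Then $|\mathcal H|<\kappa$. Place the $\rho(j)$ in distinct cells outside $\mathcal H$, and let $v$ agree with $u$ outside $\rho(J)$. For $g\in\mathcal H$, we have $s_v(g)=s_u(g)\ge0$. For $g\notin\mathcal H$, we have $c_v(g)\le m$, so $s_v(g)\ge0$ by induction.

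\emph{Proof of $(2)$.} Let $P_j$ be the finite set of cells meeting $G_j$. Take distinct $i_j<\kappa$ and place $\rho(j)$ in the cell $g_j=(P_j,i_j)$. Let $v$ have the stated property. Put $e(g)=1$ if $g$ contains an atom $r$ with $c_v(r)<c_u(r)$, and $e(g)=0$ otherwise. It suffices to show by induction that
\[
s_v(g)\ge s_u(g)+e(g).
\]
The induction hypothesis gives
\[
s_v(g)-s_u(g)\ \ge\ m\sum_{h\text{ parent of }g}e(h)+c_u(g)-c_v(g).
\]
Case 1: the cost of no atom in $g$ has increased. Then $c_u(g)-c_v(g)\ge e(g)$.

\noindent Case 2: the cost of some atom in $g$ has increased. Then $g=g_j$ for a unique $j$, and $\rho(j)$ is the only such atom. So $c_u(g)-c_v(g)\ge e(g)-m$. Moreover, the cost of some $r\in G_j$ has decreased, so $e(h)=1$ for some parent $h$ of $g$.

In both cases the inequality follows.

\emph{Proof of $(0)$.} This is $(2)$ with $J=\emptyset$.
\end{proof}

We speak of \emph{unit costs} when $d_o(k)=1$ for all $k\ne o$. With unit costs, every model that is minimal for inclusion can be copied.

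\begin{lemma}\label{embed}
Take $z$ and $X$ from Lemma~\ref{test}, with unit costs. Let $u\in X$ and $o\in O$, and suppose that $\kappa$ atoms $q\in\Dev(u)$ satisfy $z(q)=o$. Let $V\subseteq\V$ be closed, and let $x\in V$ be such that $x^{-1}(o)$ is minimal in $\{y^{-1}(o):y\in V\}$. Then there is an injection $\sigma:\A\to I$ such that:
\begin{description}
\item[$(0)$] $u(\sigma(p))=o$ iff $x(p)=o$;
\item[$(1)$] if $y\in V$, if $v\in K^I$ agrees with $u$ outside $\sigma(\A)$, and if $v(\sigma(p))=o$ exactly when $y(p)=o$, then $v\in X$.
\end{description}
\end{lemma}

\begin{proof}
Let $J=x^{-1}(o)$ and $B=\A\setminus J$. Fix $j\in J$. By minimality, every $y\in V$ with $y(j)\ne o$ takes the value $o$ somewhere in $B$. These $y$ form a compact set, so there is a finite $F_j\subseteq B$ in which each of them takes the value $o$.

On $B$, let $\sigma$ be any injection into $\{q\in\Dev(u):z(q)=o\}$. On $J$, let $\sigma$ be the placement given by Lemma~\ref{test}~$(2)$ for the restriction of $x$ to $J$ and $G_j=\sigma(F_j)$. Then $\sigma$ is injective and $(0)$ holds.

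Let $y$ and $v$ be as in $(1)$. From $u$ to $v$, the cost increases only at the atoms $\sigma(j)$ with $j\in J$ and $y(j)\neq o$. For such a $j$, there is $p\in F_j$ with $y(p)=o$, and the cost of $\sigma(p)\in G_j$ falls from $1$ to $0$. Hence $v\in X$.
\end{proof}

\subsection{The paraconsistent and non-discriminative case}\label{sec-plain}

Here is the main result.

\begin{proposition}\label{main}
Let $\nm$ be a preferential consequence relation.
\begin{description}
\item[$(0)$] In $\St_3$, $\St_4$ and $\St_3^\circ$, the relation $\nm$ satisfies \Sym, \NI\ and \Rec\ iff it is $\nm_{\min}$.
\item[$(1)$] In $\St_3$ and $\St_4$, if $\nm$ satisfies \Sym, \NI\ and \Ini, then it is included in $\nm_{\min}$.
\item[$(2)$] In $\St_3$, the relation $\nm_{\min}$ is the greatest CP preferential relation satisfying \Sym\ and \NI.
\end{description}
\end{proposition}

Before the proof, we dispose of the fourth truth value.

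\begin{lemma}\label{nobot}
In $\St_4$, let $\nm$ be the preferential or the preferential-discriminative relation defined by a coherent $\mu$. If \NI\ and \Ini\ hold, then no valuation chosen by $\mu$ takes the value $\bot$.
\end{lemma}

\begin{proof}
Suppose $u\in\mu(V)$ and $u(p)=\bot$. Let $\Delta=\{[q\ge u(q)]:q\ne p\}$. Then $M_\Delta=\{v:v\ge u\}\subseteq V$, so $u\in\mu(M_\Delta)$ by coherence. By \Ini\ and \NI, $\Delta\nm p\vee\neg p$. Hence $u\models p\vee\neg p$, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Let $\mu$ be a coherent choice function defining $\nm$. We shall use the following fact. If $x\in\mu_{\min}(M_\Gamma)$, then $x$ does not take the value $\bot$, and $x^{-1}(\top)$ is minimal in $\{y^{-1}(\top):y\in M_\Gamma\}$. Indeed, replacing $\bot$ by $\mathbf t$ in a model $y$ gives a model $y'$ with $\Ab(y')=y^{-1}(\top)$.

\medskip\noindent\emph{Proof of $(1)$.}
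Suppose $\Gamma\nm\alpha$ and $x\in\mu_{\min}(M_\Gamma)$. We show $x\models\alpha$.

Let $F$ be the set of those atoms of $\alpha$ at which $x$ is classical. Apply Lemma~\ref{test} with $I=\A\setminus F$, $O=\{\top\}$ and unit costs, and let $X'=X\times K^F$. As $\top$ is the greatest value for $\le$, Lemma~\ref{test}~$(0)$ shows that $X'$ is an up-set. By Lemma~\ref{basic}, $X'=M_\Delta$ for a satisfiable $\Delta$ over $I$.

Let $\beta=\bigvee_{p\in F}{!p}$. Every valuation which omits $\bot$ satisfies $\neg\beta$. So $\emptyset\nm\neg\beta$, by Lemma~\ref{nobot} in the case of $\St_4$. By \Ini, $\emptyset\nnm\beta$, and by \NI, $\Delta\nnm\beta$. Take $u\in\mu(X')$ with $u\not\models\beta$. Then $u$ omits $\bot$ and is classical on $F$. So $\Dev(u)$ is the set of atoms of $I$ at which $u$ is classical.

\smallskip\noindent Case 1: $|\Dev(u)|=\kappa$.

Take $\sigma$ from Lemma~\ref{embed}, for $o=\top$, $V=M_\Gamma$ and $x$. For every $p$, the values $x(p)$ and $u(\sigma(p))$ are both $\top$ or both classical. Sign $\sigma$ by $N=\{p:x(p)\ne u(\sigma(p))\}$. Then $u[x]=u$. Since $\neg k=\top$ iff $k=\top$, Lemma~\ref{embed}~$(1)$ gives $u[y]\in X'$ for all $y\in M_\Gamma$. By Lemma~\ref{transfer}, $x\models\alpha$.

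\smallskip\noindent Case 2: $|\Dev(u)|<\kappa$.

Let $x_0$ agree with $x$ on $F$ and be $\top$ elsewhere. Then $x_0\ge x$, so $x_0\in M_\Gamma$. Let $\sigma$ be the identity on $F$. On $J=\A\setminus F$, let it be the placement given by Lemma~\ref{test}~$(1)$ for the constant function $\top$. Sign it by $N=\{p\in F:x(p)\ne u(p)\}$. Then $u[x_0]=u$, and $u[y]\in X'$ for all $y\in\V$. By Lemma~\ref{transfer}, $x_0\models\alpha$. But $x_0$ and $x$ agree on the atoms of $\alpha$. So $x\models\alpha$.

\medskip\noindent\emph{Proof of $(0)$.} Direction ``$\leftarrow$''.

By Lemma~\ref{basic}~$(1)$, with $U=\{\mathbf t,\mathbf f\}$, the function $\mu_{\min}$ is non-empty on non-empty closed sets. It commutes with products, with bijections of atoms and with negating coordinates. Lemma~\ref{product} gives \Sym\ and \NI. If $\Gamma$ has classical models, these form $\mu_{\min}(M_\Gamma)$, so \Rec\ holds.

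\smallskip\noindent Direction ``$\rightarrow$''. We first show:

\smallskip\noindent$(0.0)$\quad every $x\in\mu(M_\Gamma)$ lies above an element of $\mu_{\min}(M_\Gamma)$.

\smallskip
By Lemma~\ref{basic}~$(1)$, there is $y\in\mu_{\min}(M_\Gamma)$ with $\Ab(y)\subseteq\Ab(x)$. If equality holds, then $x\in\mu_{\min}(M_\Gamma)$ and we are done. Otherwise, let $B=\A\setminus\Ab(y)$. Both $x$ and $y$ omit $\bot$. So both are $\top$ outside $B$, and $x$ is $\top$ somewhere in $B$.

Let $\Gamma'$, over $B$, define the set of those $v$ such that $v\ge x$ on $B$ or $v\ge y$ on $B$. Let $\Delta=\{!p:p\notin B\}$. Then $x\in M_{\Gamma'\cup\Delta}\subseteq M_\Gamma$, so $x\in\mu(M_{\Gamma'\cup\Delta})$ by coherence. The classical models of $\Gamma'$ are exactly the classical valuations that agree with $y$ on $B$, and there are some. By \Rec\ and \NI, $\Gamma'\cup\Delta\nm[p\ge y(p)]$ for every $p\in B$. Hence $x\ge y$, which proves $(0.0)$.

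By $(0.0)$ and $(B2)$, $\nm_{\min}$ is included in $\nm$. In $\St_3$ and $\St_4$, the converse inclusion is $(1)$.

In $\St_3^\circ$, apply Lemma~\ref{test} with $I=\A$, $O=\{\top\}$ and unit costs. Then $X\in\mathbf D$. As $\nm$ is admissible, there is $u\in\mu(X)$. The order being equality, $(0.0)$ gives $u\in\mu_{\min}(X)$. If $|\Dev(u)|<\kappa$, Lemma~\ref{test}~$(1)$ would allow us to change one value of $u$ from $\top$ to $\mathbf t$ within $X$, contradicting minimality. So $|\Dev(u)|=\kappa$. The argument of Case~1, with $X$ in place of $X'$, now applies to every $\Gamma$ and every $x\in\mu_{\min}(M_\Gamma)$. It gives the converse inclusion.

\medskip\noindent\emph{Proof of $(2)$.}
In $\St_3$, the formula $p\vee\neg p$ is valid and $\V\in\mathbf C$. So every CP preferential relation satisfies \Ini, and $(1)$ applies. It remains to check that $\mu_{\min}$ is CP. Let $V\in\mathbf D\cap\mathbf C$. For every finite $F$, the negation of $\bigvee_{p\in F}{!p}$ is valid, so some member of $V$ is classical on $F$. By compactness, $V$ contains a classical valuation. This valuation belongs to $\mu_{\min}(V)$, so $\mu_{\min}(V)\in\mathbf C$.
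\end{proof}

\begin{remark}
No hypothesis of Proposition~\ref{main}~$(0)$ can be dropped. The following examples are in $\St_3$. Where \NI\ is claimed, it follows from Lemma~\ref{product}.
\begin{itemize}
\item Choosing all models gives a preferential relation with \Sym\ and \NI, but without \Rec.
\item Choose the classical models if there are any, and all models otherwise. This gives a preferential relation with \Sym\ and \Rec. Unlike $\nm_{\min}$, it does not infer $r$ from $\{!p,\,q,\,\neg q\vee r\}$.
\item Fix an atom $p_0$. Keep the models that are classical at $p_0$ if there are any, and then apply $\mu_{\min}$. This gives a preferential relation with \NI\ and \Rec. Unlike $\nm_{\min}$, it infers $!q$ from ${!p_0}\vee{!q}$.
\item The reliability strategy chooses the $v\in V$ with $\Ab(v)\subseteq\bigcup\{\Ab(y):y\in\mu_{\min}(V)\}$. It satisfies all three postulates. Unlike $\nm_{\min}$, it does not infer $r$ from $\{{!p}\vee{!q},\ {!p}\vee r,\ {!q}\vee r\}$. So it is not preferential.
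\end{itemize}
\end{remark}

\begin{remark}
Infinite sets of premises are essential. For finite $\Gamma$, choose the models with the smallest number of non-classical atoms. This choice is coherent and satisfies the three postulates restricted to finite sets. It infers $!p$ from ${!p}\vee({!q}\wedge{!r})$, which $\nm_{\min}$ does not. By Proposition~\ref{main}~$(1)$, no preferential relation in $\St_3$ or $\St_4$ that agrees with counting on finite sets satisfies both \Sym\ and \NI.
\end{remark}

\subsection{The paraconsistent and discriminative case}\label{sec-dis}

Here the postulates are imposed on the discriminative relation itself.

\begin{proposition}
In $\St_3$, $\St_4$ and $\St_3^\circ$, a preferential-discriminative consequence relation satisfies \Sym, \NI\ and \Rec\ iff it is $\nm^d_{\min}$.
\end{proposition}

\begin{proof}
Let $\mu$ be a coherent choice function whose chosen valuations omit $\bot$. Let $\nm$ and $\nm^d$ be the plain and the discriminative relations it defines. Every chosen valuation satisfies $\alpha\vee\neg\alpha$, and it satisfies $\neg(\alpha\vee\neg\alpha)$ iff it satisfies both $\alpha$ and $\neg\alpha$. So $\Gamma\nnm^d\alpha\vee\neg\alpha$ iff $\Gamma\nm\alpha$ and $\Gamma\nm\neg\alpha$. Consequently,
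\begin{align*}
\Gamma\nm^d\alpha&\quad\text{iff}\quad\Gamma\nm\alpha\ \text{ and }\ \Gamma\nnm\neg\alpha,\\
\Gamma\nm\alpha&\quad\text{iff}\quad\Gamma\nm^d\alpha\ \text{ or }\ \Gamma\nnm^d\alpha\vee\neg\alpha .
\end{align*}
These translations add no atom and commute with signed renamings. So each of \Sym\ and \NI\ holds for $\nm$ iff it holds for $\nm^d$. They also show that, if either relation satisfies \Rec, the two agree on every $\Gamma$ with a classical model. Then both satisfy \Rec.

Direction ``$\leftarrow$''. Apply this to $\mu_{\min}$ and use Proposition~\ref{main}~$(0)$.

Direction ``$\rightarrow$''. Let $\mu$ define the given relation. Its chosen valuations omit $\bot$, by Lemma~\ref{nobot} in the case of $\St_4$. So the plain relation defined by $\mu$ satisfies the three postulates, and it is $\nm_{\min}$ by Proposition~\ref{main}~$(0)$. By the first translation, the given relation is $\nm^d_{\min}$.
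\end{proof}

\subsection{The discrete case without states}\label{sec-free}

We now give up Classical Recapture and the symmetry of signs. No truth value is declared normal in advance. An order on the values and a list of priorities will nevertheless emerge from the postulates.

\begin{proposition}\label{circ}
Consider a discrete structure with $m$ truth values.
\begin{description}
\item[$(0)$] Every $\nm_\tau$ is admissible. If $\nm_\tau$ is included in $\nm_{\tau'}$, then $\tau=\tau'$.
\item[$(1)$] Every admissible state-free relation is included in some $\nm_\tau$.
\end{description}
Hence the maximal admissible state-free relations are exactly the $m!\,(m-1)!$ relations $\nm_\tau$.
\end{proposition}

The proof needs a definition and a lemma. Fix an admissible state-free relation $\nm$, defined by $\prec$, and let $\mu$ be the corresponding choice function. Since $\mu(\{x\})\ne\emptyset$, the relation $\prec$ is irreflexive.

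\begin{definition}
An \emph{improvement} is a pair $(x,y)$ with $y\prec x$. It \emph{respects} a partition $\Pi$ of $K$ iff $x(p)$ and $y(p)$ are in the same block for every $p$. We denote by $E_\Pi$ the directed graph on $K$ with an edge from $x(p)$ to $y(p)$ whenever $(x,y)$ is an improvement respecting $\Pi$ and $x(p)\ne y(p)$.
\end{definition}

\begin{lemma}\label{split}
If $\Pi$ has a block with at least two elements, then some block has a non-empty proper subset which no edge of $E_\Pi$ leaves.
\end{lemma}

\begin{proof}
Suppose not. Edges stay within blocks, so every block is strongly connected, and $E_\Pi$ has an edge. Let $d_o(k)$ be the length of a shortest path from $k$ to $o$ if they are in the same block, and $m$ otherwise. Apply Lemma~\ref{test} with $I=\A$, $O=K$ and these costs. Let
\[
X'=\{v\in X:v(q)\text{ is in the block of }z(q)\text{ for every }q\}.
\]
This set is closed and contains $z$. So there is $u\in\mu(X')$. We find an improvement $(x,y)$ respecting $\Pi$, and a renaming $\sigma$, such that $u[x]=u$ and $u[y]\in X$.

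Case 1: $u=z$. Take any improvement $(x,y)$ respecting $\Pi$. Let $\sigma$ be the placement given by Lemma~\ref{test}~$(1)$ for $J=\A$ and $x$.

Case 2: there is $q\in\Dev(u)$. The first edge of a shortest path from $u(q)$ to $z(q)$ goes from $x(p)$ to $y(p)$, for some atom $p$ and some improvement $(x,y)$ respecting $\Pi$. Let $\sigma(p)=q$. On $J=\A\setminus\{p\}$, let $\sigma$ be the placement given by Lemma~\ref{test}~$(2)$ for $x$ and $G_j=\{q\}$. Then $u[x]=u$. The cost of $q$ is smaller in $u[y]$ than in $u$, so $u[y]\in X$.

In both cases $u[y]\in X'$, because $(x,y)$ respects $\Pi$. Let $M_\Gamma=\{x,y\}$. By Lemma~\ref{transfer}, $x$ satisfies every conclusion of $\Gamma$. But $\mu(M_\Gamma)\subseteq\{y\}$, so $[r\ge y(r)]$ is a conclusion for every atom $r$. As the structure is discrete, $x=y$, which is impossible.
\end{proof}

We now split blocks repeatedly, as one does to extract a lexicographic ranking in a termination proof.

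\begin{proof}[Proof of Proposition~\ref{circ}]
\emph{Proof of $(1)$.} We define ordered partitions $\Pi_0,\dots,\Pi_{m-1}$, starting from $\Pi_0=(K)$. Given $\Pi_{i-1}$, take by Lemma~\ref{split} a block $S$ and a non-empty $S'\subsetneq S$ which no edge of $E_{\Pi_{i-1}}$ leaves. Obtain $\Pi_i$ by replacing $S$ with $S'$ followed by $S\setminus S'$. Let $U_i$ be the union of $S'$ and all earlier blocks.

Then $U_1,\dots,U_i$ are exactly the unions of the non-empty proper initial segments of $\Pi_i$. The last partition enumerates $K$, so we have obtained a priority scheme $\tau$.

Let $y\prec x$. As $x\ne y$, there is a least $i$ with $x^{-1}(U_i)\ne y^{-1}(U_i)$. The improvement $(x,y)$ respects $\Pi_{i-1}$, and no edge of $E_{\Pi_{i-1}}$ leaves $U_i$. Thus $x^{-1}(U_i)\subseteq y^{-1}(U_i)$, and $y\prec_\tau x$. It follows that $\mu_\tau(V)\subseteq\mu(V)$ for every $V\in\mathbf D$. So $\nm$ is included in $\nm_\tau$.

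\medskip\noindent\emph{Proof of $(0)$.} Let $V$ be closed and non-empty. By Lemma~\ref{basic}~$(1)$, choose a maximal set $v^{-1}(U_1)$ with $v\in V$, and keep the members of $V$ having that preimage. They form a closed set. Repeating this with $U_2,\dots,U_{m-1}$ yields an element of $\mu_\tau(V)$.

If $(v',w')\prec_\tau(v,w)$, then $v'\prec_\tau v$ or $w'\prec_\tau w$. Conversely, improving one component improves the pair. So $\mu_\tau$ commutes with products. It also commutes with bijections of atoms, and Lemma~\ref{product} shows that $\nm_\tau$ is admissible.

Suppose $\nm_\tau$ is included in $\nm_{\tau'}$. Considering sets of premises with exactly two models, we see that $\prec_\tau$ is included in $\prec_{\tau'}$. Let $k_1,\dots,k_m$ be the enumeration of $\tau$. Changing one atom from $k_{i+1}$ to $k_i$ is an improvement for $\tau$, hence for $\tau'$. So the two enumerations coincide.

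Now suppose $\tau$ lists $\{k_1,\dots,k_i\}$ before $\{k_1,\dots,k_j\}$. Change one atom from $k_{i+1}$ to $k_i$, and another from $k_j$ to $k_{j+1}$. This enlarges the preimage of the first set, shrinks that of the second, and leaves the others unchanged. It is an improvement for $\tau$, hence for $\tau'$. So $\tau'$ lists the two sets in the same order, and $\tau=\tau'$.
\end{proof}

\subsection{The discrete case with states}\label{sec-states}

With states, a model can be rejected by several others jointly although none of them rejects it alone. For two truth values, this produces no new maximal relation.

\begin{proposition}\label{two}
Consider a discrete structure with two truth values.
\begin{description}
\item[$(0)$] Every admissible preferential relation is included in one of the two relations $\nm_\tau$.
\item[$(1)$] In classical logic, minimal entailment is the only admissible LM preferential relation such that $\emptyset\nm\neg p$ for every atom $p$.
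\end{description}
\end{proposition}

\begin{proof}
\emph{Proof of $(0)$.} Let $\mu$ define the relation. Apply Lemma~\ref{test} with $I=\A$, $O=K$ and unit costs, and take $u\in\mu(X)$.

Case 1: $|\Dev(u)|<\kappa$. By Lemma~\ref{test}~$(1)$, with $J=\A$, and Lemma~\ref{transfer}, every model of any $\Gamma$ satisfies all conclusions of $\Gamma$. So the relation is included in both $\nm_\tau$.

Case 2: $|\Dev(u)|=\kappa$. There is $o\in K$ such that $\kappa$ atoms $q\in\Dev(u)$ satisfy $z(q)=o$. Let $\tau$ be the scheme with $U_1=K\setminus\{o\}$. Given $\Gamma$ and $x\in\mu_\tau(M_\Gamma)$, take $\sigma$ from Lemma~\ref{embed}. As there are only two values, $u[x]=u$. Also, $u[y]\in X$ for all $y\in M_\Gamma$. By Lemma~\ref{transfer}, $x$ satisfies all conclusions of $\Gamma$.

\medskip\noindent\emph{Proof of $(1)$.} Minimal entailment is admissible and infers every $\neg p$ from $\emptyset$. It is LM because, by Lemma~\ref{basic}~$(1)$, the set of true atoms of any model includes that of a minimal model.

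Conversely, let $\nm$ have these properties and be defined by a coherent LM function $\mu$. The scheme which maximizes the true atoms does not infer $\neg p$ from $\emptyset$. So, by $(0)$, $\nm$ is included in minimal entailment.

For the other inclusion, suppose that $x\in\mu(V)$ and that the true atoms of some $y\in V$ form a proper subset of those of $x$. Let $B$ be the set on which $x$ and $y$ differ. Let $\Gamma'$, over $B$, define the valuations that are constant on $B$, and let $\Delta$ be the set of literals over $\A\setminus B$ true in $x$. Then $M_{\Gamma'\cup\Delta}=\{x,y\}$, so $x\in\mu(M_{\Gamma'\cup\Delta})$. The only element of $\mu(\V)$ is the valuation making all atoms false, and it is a model of $\Gamma'$. By LM, $\Gamma'\nm\neg p$ for $p\in B$. By \NI, $x\models\neg p$ for $p\in B$, which is impossible.
\end{proof}

One might expect Proposition~\ref{circ}~$(1)$ to hold for all preferential relations. It does not.

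\begin{proposition}\label{five}
Suppose $\A$ is countable. In every discrete structure with five truth values, some admissible preferential relation is included in no $\nm_\tau$.
\end{proposition}

\begin{proof}
Let $K=\{1,\dots,5\}$, and let $\tau$ be the scheme with
\[
U_1=\{1,2,3\},\quad U_2=\{1\},\quad U_3=\{1,2\},\quad U_4=\{1,2,3,4\}.
\]
Write $\bar v$ for $v$ with every $5$ replaced by $4$. Let $B\subseteq\A$ and $x\in V\subseteq K^B$. A \emph{ladder} for $(x,V)$ is an infinite sequence $p_0,p_1,\dots$ of distinct atoms of $B$, with $x(p_n)=2$ for even $n$ and $x(p_n)=3$ for odd $n$, such that $\{\bar v:v\in V\}$ contains:
\begin{description}
\item[$(L1)$] for every $n$, the result of changing $\bar x$ to $1$ at $p_n$ and to $4$ at $p_{n+1}$;
\item[$(L2)$] for every even $n$ and odd $n'>n$, the result of changing $\bar x$ to $3$ at $p_n$ and to $2$ at $p_{n'}$.
\end{description}
Define
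\[
\nu(V)=\{x\in\mu_\tau(V):\text{there is no ladder for }(x,V)\}.
\]
A ladder remains one when $V$ is enlarged, so $\nu$ is coherent. We will show:

\smallskip\noindent
$(0)$\quad $\nu$ commutes with products;\\
$(1)$\quad $\nu(V)\ne\emptyset$ for every non-empty closed $V$;\\
$(2)$\quad the relation defined by $\nu$ strictly includes $\nm_\tau$.

\smallskip\noindent
Clearly $\nu$ commutes with bijections of atoms. So, by $(0)$, $(1)$ and Lemma~\ref{product}, the relation it defines is admissible. By $(2)$ and Proposition~\ref{circ}~$(0)$, that relation is included in no $\nm_{\tau'}$.

\medskip\noindent\emph{Proof of $(0)$.} Let $(v,w)\in\mu_\tau(V\times W)=\mu_\tau(V)\times\mu_\tau(W)$. A ladder for a factor is a ladder for the product. Conversely, take a ladder for the product. Suppose $p_n$ and $p_{n+1}$ belong to different factors, say $p_n$ to that of $V$. Then $(L1)$ gives $v'\in V$ with the same preimage of $U_1$ as $v$ and a larger preimage of $U_2$. So $v'\prec_\tau v$, which is impossible. Thus the ladder lies in one factor, and it is a ladder there.

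\medskip\noindent\emph{Proof of $(1)$.} If $B$ is finite, there is no ladder. So let $B=\mathbb N$. Take $x_0\in\mu_\tau(V)$, put $S_i=x_0^{-1}(U_i)$ for $i=1,2$, and let
\[
Y=\{y\in V:y^{-1}(U_1)=S_1\text{ and }y^{-1}(U_2)=S_2\}.
\]
For $p\in S_1\setminus S_2$, let $R(p)$ be the set of those $q\in S_1$ for which some $y\in V$ satisfies
\[
y^{-1}(U_1)=S_1\setminus\{q\}\quad\text{and}\quad y^{-1}(U_2)=S_2\cup\{p\}.
\]
This set is finite. Otherwise, a sequence of such $y$ with distinct $q$ would have a subsequence converging in $V$. Its limit would have preimages $S_1$ and $S_2\cup\{p\}$, contradicting $x_0\in\mu_\tau(V)$.

We can therefore cut $\mathbb N$ into consecutive non-empty finite intervals $I_0,I_1,\dots$ such that $R(p)\subseteq I_0\cup\dots\cup I_{j+1}$ for all $p\in I_j\cap(S_1\setminus S_2)$. List the atoms interval by interval, in the order
\[
I_3,I_2,I_1,I_0,\ I_7,I_6,I_5,I_4,\ \dots
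\]
Start with $Y$ and run through this list. At the atom $p$, keep only the remaining valuations with $y(p)\in U_3$ if there are any, and keep all of them otherwise. By compactness, a non-empty closed set $Y'$ survives. Its members have a common preimage $S_3$ of $U_3$, and $Y'=\{y\in Y:y^{-1}(U_3)=S_3\}$. Moreover:
\begin{description}
\item[$(*)$] if $y\in Y\setminus Y'$, the first atom of the list at which $y^{-1}(U_3)$ and $S_3$ differ belongs to $S_3$.
\end{description}
Take $x\in Y'$ with $x^{-1}(U_4)$ maximal. Then $x\in\mu_\tau(V)$. Indeed, an improvement at $U_1$ or $U_2$ would also improve $x_0$, one at $U_3$ would contradict $(*)$, and one at $U_4$ would contradict the choice of $x$.

Suppose $(p_n)$ is a ladder for $(x,V)$, and define $j(n)$ by $p_n\in I_{j(n)}$. By $(L1)$, $p_{n+1}\in R(p_n)$, so $j(n+1)\le j(n)+1$. As the $p_n$ are distinct, $j(n)$ tends to infinity. Choose $k$ with $4k\ge j(0)$. Let $a$ be the last index with $j(a)\le4k$, and $b$ the last with $j(b)\le4k+2$. Then $a+1<b$, and $j$ takes the values $4k$, $4k+1$, $4k+2$, $4k+3$ at $a$, $a+1$, $b$, $b+1$ respectively.

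Let $n$ be the even member of $\{a,a+1\}$ and $n'$ the odd member of $\{b,b+1\}$. Then $n<n'$, but $p_{n'}$ precedes $p_n$ in the list. By $(L2)$, some $y\in Y$ has $y^{-1}(U_3)=(S_3\setminus\{p_n\})\cup\{p_{n'}\}$. As $p_{n'}\notin S_3$, this contradicts $(*)$. Hence $x\in\nu(V)$.

\medskip\noindent\emph{Proof of $(2)$.} The inclusion holds because $\nu(V)\subseteq\mu_\tau(V)$. Write $\A=\{r,p_0,p_1,\dots\}$. Let $x(r)=4$, and let $x(p_n)$ be $2$ for even $n$ and $3$ for odd $n$. Let $x'$ be $x$ with the value of $r$ changed to $5$. Let $V$ consist of $x$, of $x'$, of the modifications of $x'$ described in $(L1)$ and $(L2)$, and of the valuations obtained by changing $x'$ to $3$ at a single $p_n$ with $n$ even.

The only accumulation points of $V$ are $x'$ and the valuations of the last kind. So $V$ is closed, say $V=M_\Gamma$. Each $y\in V\setminus\{x\}$ loses an atom from the first preimage at which it differs from $x$. Hence $x\in\mu_\tau(V)$. But $(p_n)$ is a ladder for $(x,V)$, so $x\notin\nu(V)$. All other members of $V$ give $r$ the value $5$. Thus $[r\ge5]$ follows from $\Gamma$ according to $\nu$, but not according to $\mu_\tau$.
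\end{proof}

\section{Conclusion}\label{concl}

Over infinitely many atoms and arbitrary sets of premises, Symmetry, Non-interference and Classical Recapture leave one preferential relation and one preferential-discriminative relation in each of $\St_3$, $\St_4$ and $\St_3^\circ$. Whoever accepts these postulates and coherence must draw exactly the conclusions obtained by minimizing contradictions for inclusion. In discrete finite-valued structures, the same test sets show that prioritized circumscriptions are the maximal admissible state-free relations.

Two questions remain open. Propositions~\ref{two} and~\ref{five} do not decide whether states yield admissible relations beyond the prioritized circumscriptions for three or four truth values. Nor do we know whether Local Monotonicity would rule out such relations for every number of values.

\end{document}
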